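\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\bdry}{\operatorname{bdry}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Douglas--Rachford stops within half a turn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

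\begin{abstract}
We give a short proof of a theorem of Dao, Dressler, Liao, and Roshchina on the Douglas--Rachford method for two closed convex cones in the plane. If the Douglas--Rachford operator has a nonzero fixed point, the method stops after a uniformly bounded number of steps. Otherwise it stops only when its first iterate is zero.

The proof follows a single orbit. One inner product inequality shows that the iterates turn around the origin in one direction, through nonincreasing angles, and that a nonzero fixed point confines them to a halfplane. Adding up the angles proves finite convergence, with an explicit and sharp bound on the number of steps.

We also shorten the proof that no other member of a three-parameter family of projection methods has this property.
\end{abstract}

\section{Introduction}

Projection methods look for a common point of two closed convex sets using only the nearest point maps of the individual sets. The method of alternating projections applies these two maps in turn. The Douglas--Rachford method \cite{DR56,LM79} reflects the current point in the first set, reflects the result in the second, and moves halfway to the point so obtained. Both are instances of the generalized method of \cite{DP18}.

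Dao, Dressler, Liao, and Roshchina \cite[Theorem~2.2]{DDLR23} determined exactly when the Douglas--Rachford method converges finitely for two closed convex cones in the plane. Our aim is to prove their theorem more simply (see Theorem~\ref{thm:main}). The idea is that an orbit spirals around the origin in one direction, and a nonzero fixed point leaves it only half a turn in which to do so. Every step, except possibly the last, turns it through an angle of at least $\delta$, where $\delta>0$ depends only on the cones. So there is room for only about $\pi/\delta$ steps.

Finite convergence under Slater's condition was studied in \cite{BDNP16}. Without that condition, uniform finite convergence for a line and a cone in the plane was obtained in \cite[Section~8]{BD17}. For two arbitrary planar cones, the only proof we know is the one in \cite{DDLR23}. It computes the kernel of the operator and treats the case of a line kernel separately. In the remaining cases it passes to an induced map on the circle, shows by bisection that this map is nonexpansive, and uses compactness to find a neighbourhood of its fixed points that is absorbed in one step. We need none of these steps, nor any description of the fixed point set. We share two facts with that proof, namely \cite[Propositions~3.4 and~3.5]{DDLR23}. The first is Corollary~\ref{cor:nonzero} below, which has a shorter proof here. The second is the source of Lemma~\ref{lem:pieces} and of its proof.

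The other ingredients also have a history. Our basic inequality \eqref{eq:key} is the firm nonexpansiveness of the Douglas--Rachford operator \cite{LM79}, combined with the fact that reflections in cones preserve the norm. Liao \cite{Liao24} used the latter fact to prove finite convergence of the circumcentered-reflection method for planar cones. The spiral traced by the iterates for two lines is described in \cite[Section~5]{BBNPW14}, and the iteration of averaged nonexpansive piecewise isometries goes back to Lawrence and Spingarn \cite{LS87}.

\medskip
Section~\ref{sec:main} contains the definitions and statements. Section~\ref{sec:finite} is the complete proof of Theorem~\ref{thm:main}. In Section~\ref{sec:examples} we show that our iteration bound cannot be lowered, and we prove the companion result for the other methods in the family (Theorem~\ref{thm:others}).

\medskip
The space $\R^d$ carries the standard inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Cones are nonempty and have their apex at the origin. We write $\bdry C$ for the boundary of $C$ and $L^\perp$ for the orthogonal complement of $L$. Angles between lines are taken in $[0,\pi/2]$. For a map $T\colon\R^d\to\R^d$ we put
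\[
\Fix T\coloneqq\{x : T(x)=x\},\qquad \Ker T\coloneqq\{x : T(x)=0\}.
\]

\section{Projection Methods and the Main Results}\label{sec:main}

Let $C\subseteq\R^d$ be a closed convex cone and let $p=P_C(x)$ be the point of $C$ nearest to $x$. Then $\ip{u-p}{p-x}\geq0$ for all $u\in C$ \cite[Theorem~3.16]{BC17}. The choices $u=0$ and $u=2p$ give $\ip{p}{p-x}=0$, and so
\begin{equation}\label{eq:proj}
\ip{u}{P_C(x)-x}\geq0\quad\text{for all }u\in C,\qquad\text{with equality for }u=P_C(x).
\end{equation}
This is the only result that our proofs take from the literature.

The \emph{reflection} in $C$ is $R_C\coloneqq2P_C-\Id$, and the \emph{Douglas--Rachford operator} of two closed convex cones $A,B$ is
\[
T\coloneqq\tfrac12(\Id+R_B\circ R_A).
\]
It fixes every point of $A\cap B$, and in particular the origin. Our iteration bound involves one geometric quantity.

\begin{definition}[Angular gap]\label{def:gap}
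For closed convex cones $A,B\subseteq\R^2$, let $\mathcal L$ consist of the lines $\R p$ and $(\R p)^\perp$, where $p$ ranges over the nonzero points of $\bdry A\cup\bdry B$. A planar convex cone has at most two boundary rays, so $\mathcal L$ is finite. The \emph{angular gap} $\delta>0$ is the least angle between two distinct lines of $\mathcal L$. If $\mathcal L$ is empty, we set $\delta\coloneqq\pi/2$.
\end{definition}

The main result is \cite[Theorem~2.2]{DDLR23}, with an explicit value of $n$ added to part~\ref{main:i}.

\begin{theorem}\label{thm:main}
Let $A,B\subseteq\R^2$ be closed convex cones, with Douglas--Rachford operator $T$ and angular gap $\delta$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{main:i} If $\Fix T\neq\{0\}$, then $T^n(\R^2)\subseteq\Fix T$ for $n=\lceil\pi/\delta\rceil+1$.
\item\label{main:ii} If $\Fix T=\{0\}$, then $T^n(\R^2\setminus\Ker T)\cap\Fix T=\varnothing$ for every $n\in\N$. Thus the orbit of $x_0$ reaches a fixed point exactly when $x_0\in\Ker T$.
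\end{enumerate}
\end{theorem}

Part~\ref{main:i} comes from Proposition~\ref{prop:half} and part~\ref{main:ii} from Corollary~\ref{cor:nonzero}. Since $A\cap B\subseteq\Fix T$, part~\ref{main:i} applies whenever the cones share a nonzero point. By Example~\ref{ex:sharp}, the bound is attained for every $\delta\in(0,\pi/4]$.

\medskip
The second result concerns the \emph{generalized projection operators}
\[
T^\kappa_{\lambda,\mu}\coloneqq(1-\kappa)\Id+\kappa\big((1-\mu)\Id+\mu P_B\big)\circ\big((1-\lambda)\Id+\lambda P_A\big),
\]
where $\lambda,\mu\in(0,2]$ and $\kappa>0$. The Douglas--Rachford operator is $T^{1/2}_{2,2}$.

\begin{theorem}[{\cite[Theorem~2.6]{DDLR23}}]\label{thm:others}
If $(\lambda,\mu,\kappa)\neq(2,2,1/2)$, then there are closed convex cones $A,B\subseteq\R^2$ for which $T^\kappa_{\lambda,\mu}$ has both a nonzero fixed point and an orbit that contains no fixed point.
\end{theorem}

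\section{Finite convergence for two cones}\label{sec:finite}

We first record three relations between the steps of the method, valid in any dimension (Section~\ref{sec:steps}). We then read them as statements about angles in the plane (Section~\ref{sec:turn}). Throughout, $x_0$ is an arbitrary starting point, and
\[
x_n\coloneqq T^n(x_0),\qquad s_n\coloneqq x_n-x_{n-1}\qquad(n\geq1).
\]

\subsection{The steps of the method}\label{sec:steps}

\begin{lemma}\label{lem:steps}
Let $A,B\subseteq\R^d$ be closed convex cones. For all $n\geq1$ and $z\in\Fix T$,
\[
\textup{(a)}\ \ \ip{x_n}{s_n}=0,\qquad
\textup{(b)}\ \ \ip{z}{s_n}\geq0,\qquad
\textup{(c)}\ \ \ip{s_n}{s_{n+1}}\geq\|s_{n+1}\|^2.
\]
\end{lemma}

\begin{proof}
We use the identity
\[
\ip{2p-x}{2q-y}-\ip{x}{y}=2\ip{p}{q-y}+2\ip{q}{p-x}
\]
twice. First take $p=P_C(x)$ and $q=P_C(y)$, where $C$ is $A$ or $B$. By \eqref{eq:proj} we get $\ip{R_C(x)}{R_C(y)}\geq\ip{x}{y}$, with equality when $x=y$. The composition $R_B\circ R_A=2T-\Id$ inherits this property. Taking $p=T(x)$ and $q=T(y)$ therefore gives
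\begin{equation}\label{eq:key}
\ip{T(x)}{T(y)-y}+\ip{T(y)}{T(x)-x}\geq0,\qquad\text{with equality when }x=y.
\end{equation}
Put $x=x_{n-1}$. The choice $y=x_{n-1}$ gives (a), and $y=z$ gives (b). The choice $y=x_n$, together with (a), gives
\[
0\leq\ip{x_{n+1}-s_{n+1}}{s_{n+1}}+\ip{x_n+s_{n+1}}{s_n}=-\|s_{n+1}\|^2+\ip{s_{n+1}}{s_n},
\]
which is (c).
\end{proof}

\begin{corollary}\label{cor:nonzero}
If $x_1\neq0$, then $x_n\neq0$ for all $n\geq0$.
\end{corollary}

\begin{proof}
We have $x_0\neq0$ because $T(0)=0$. If $n\geq1$ and $x_{n+1}=0$, then $s_{n+1}=-x_n$, so (c) and (a) give $\|x_n\|^2\leq-\ip{s_n}{x_n}=0$. The claim follows by induction.
\end{proof}

\subsection{Half a turn in the plane}\label{sec:turn}

From now on $A,B\subseteq\R^2$, and $\mathcal L$ and $\delta$ are as in Definition~\ref{def:gap}.

\begin{lemma}\label{lem:pieces}
If $T(x)\notin\{0,x\}$, then $T(x)$ lies on a line of $\mathcal L$, or the angle between $x$ and $T(x)$ is at least $\delta$.
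\end{lemma}

\begin{proof}
Let $C$ be $A$ or $B$, and let $y\in\R^2$. If $P_C(y)\in\{0,y\}$, then $R_C(y)=\pm y$. Otherwise $P_C(y)$ is a nonzero boundary point of $C$, and by the equality in \eqref{eq:proj}, $R_C(y)$ is the mirror image of $y$ in the line $\R P_C(y)\in\mathcal L$. Hence $T(x)=\frac12(x+Q_2Q_1x)$, where each $Q_j$ is $\pm\Id$ or the reflection in a line of $\mathcal L$.

Since $T(x)\notin\{0,x\}$, we have $Q_2Q_1\neq\pm\Id$, which leaves two cases. If exactly one $Q_j$ is the reflection in a line $L$, then $Q_2Q_1$ is the reflection in $L$ or in $L^\perp$, and $T(x)$ lies on that line. If both are reflections in lines, then the lines meet at an angle $\theta\in[\delta,\pi/2)$ and $Q_2Q_1$ is a rotation by $\pm2\theta$, so $T(x)$ makes the angle $\theta$ with $x$.
\end{proof}

\begin{proposition}\label{prop:half}
Suppose that $T$ has a fixed point $z\neq0$. If $N\geq1$ and $x_N\notin\Fix T$, then $(N-1)\delta<\pi$.
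\end{proposition}

\begin{proof}
None of $x_0,\dots,x_N$ is fixed, so $s_1,\dots,s_{N+1}$ are nonzero and $x_1\neq0$. By Corollary~\ref{cor:nonzero}, every $x_n$ is nonzero. Let $J$ be the rotation by $+\pi/2$. By Lemma~\ref{lem:steps}(a),
\[
s_n=t_nJx_n\quad\text{with }t_n\in\R\setminus\{0\}\qquad(1\leq n\leq N+1).
\]
We orient the plane so that $t_1>0$.

\smallskip
\emph{The orbit turns one way, through nonincreasing angles.} By Lemma~\ref{lem:steps}(a) we have $\ip{x_n}{x_{n+1}}=\|x_{n+1}\|^2>0$, so Lemma~\ref{lem:steps}(c) says that $t_nt_{n+1}\geq t_{n+1}^2$. Therefore $t_1\geq t_2\geq\dots\geq t_{N+1}>0$. Since $x_{n-1}=x_n-t_nJx_n$, the direction of $x_n$ is that of $x_{n-1}$ rotated by $\alpha_n\coloneqq\arctan t_n$, and
\begin{equation}\label{eq:angles}
\pi/2>\alpha_1\geq\alpha_2\geq\dots\geq\alpha_{N+1}>0.
\end{equation}

\emph{From $x_1$ on, it makes at most half a turn.} By Lemma~\ref{lem:steps}(b), the points $x_1,\dots,x_{N+1}$ lie in the halfplane $\{x:\ip{z}{Jx}\geq0\}$. Choose their polar angles $\theta_1,\dots,\theta_{N+1}$ in one closed interval of length $\pi$. For $2\leq n\leq N+1$, the difference $\theta_n-\theta_{n-1}$ lies in $[-\pi,\pi]$ and is congruent to $\alpha_n$ modulo $2\pi$, so it equals $\alpha_n$. Thus
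\begin{equation}\label{eq:sum}
\alpha_2+\dots+\alpha_{N+1}=\theta_{N+1}-\theta_1\leq\pi.
\end{equation}

\emph{The angles are not small.} Apply Lemma~\ref{lem:pieces} to $x_{N-1}$ and to $x_N$. Either one of $\alpha_N,\alpha_{N+1}$ is at least $\delta$, or both $x_N$ and $x_{N+1}$ lie on lines of $\mathcal L$. In the latter case these lines meet at the angle $\alpha_{N+1}\in(0,\pi/2)$, so $\alpha_{N+1}\geq\delta$. In every case \eqref{eq:angles} gives $\alpha_n\geq\delta$ for all $n\leq N$. Now \eqref{eq:sum} yields $(N-1)\delta\leq\pi-\alpha_{N+1}<\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\ref{main:i} The number $N=\lceil\pi/\delta\rceil+1$ satisfies $(N-1)\delta\geq\pi$. By Proposition~\ref{prop:half}, $x_N\in\Fix T$ for every starting point.

\ref{main:ii} If $x_0\notin\Ker T$, then by Corollary~\ref{cor:nonzero} no $x_n$ belongs to $\Fix T=\{0\}$. If $x_0\in\Ker T$, then $x_1=0$ is fixed.
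\end{proof}

\section{Sharpness and counterexamples}\label{sec:examples}

A line and a ray, a pair of the kind studied in \cite[Section~8]{BD17}, can require the full number of steps allowed by Theorem~\ref{thm:main}\ref{main:i}.

\begin{example}\label{ex:sharp}
Identify $\R^2$ with $\mathbb C$. Let $0<\delta\leq\pi/4$, and take $A=\R$, $B=\{re^{i\delta}:r\geq0\}$, and $x_0=-ie^{-i\delta}$. Then the angular gap is $\delta$ and $\Fix T\neq\{0\}$, but $x_m\notin\Fix T$ for $m=\lceil\pi/\delta\rceil$.
\end{example}

\begin{proof}
The lines of $\mathcal L$ have inclinations $0$, $\delta$, $\pi/2$, and $\pi/2+\delta$, so the gap is $\delta$. We have $R_A(x)=\bar x$. Also, $R_B(y)=e^{2i\delta}\bar y$ if $\operatorname{Re}(e^{i\delta}\bar y)\geq0$, and $R_B(y)=-y$ otherwise. Hence
\[
T(x)=\begin{cases}
(\cos\delta)\,e^{i\delta}x&\text{if }\operatorname{Re}(e^{i\delta}x)\geq0,\\
i\operatorname{Im}x&\text{otherwise.}
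\end{cases}
\]
So $T(i)=i$, and every fixed point is purely imaginary. Because $\sin(n\delta)\geq0$ for $0\leq n\leq m-1$, induction using the first branch gives $x_n=-i(\cos\delta)^ne^{i(n-1)\delta}$ for $0\leq n\leq m$. Finally, $0<(m-1)\delta<\pi$, so $\operatorname{Re}x_m=(\cos\delta)^m\sin((m-1)\delta)>0$.
\end{proof}

We turn to the other methods. The argument below condenses the six families of examples in \cite[Section~4]{DDLR23}. It uses the same multipliers, and the observation that subspaces suffice for every method except alternating projections.

\begin{proof}[Proof of Theorem~\ref{thm:others}]
Write $G=T^\kappa_{\lambda,\mu}$, $L=\R\times\{0\}$, and $x_0=(0,1)$. For $(A,B)=(L,\R^2)$, $(\R^2,L)$, and $(L,L)$, the map $G$ is linear, fixes every point of $L$, and multiplies $x_0$ by
\[
c_1=1-\kappa\lambda,\qquad c_2=1-\kappa\mu,\qquad c_3=1-\kappa(\lambda+\mu-\lambda\mu),
\]
respectively. If some $c_j\notin\{0,1\}$, then for the corresponding pair no iterate $c_j^nx_0$ is fixed, and we are done.

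Otherwise $c_1=c_2=0$, since both are less than $1$. Then $\lambda=\mu=1/\kappa$ and $c_3=\lambda-1$, so $\lambda\in\{1,2\}$. The value $\lambda=2$ gives the excluded triple. For $\lambda=1$ we have $G=P_B\circ P_A$, and we take $A=\{(u,v):v\geq u\}$ and $B=L$. The point $(-1,0)$ is fixed, while $G(u,0)=(u/2,0)$ for $u>0$. So the orbit of $(1,0)$ contains no fixed point.
\end{proof}

\section{Conclusion and Outlook}

Both parts of Theorem~\ref{thm:main} rest on inequality \eqref{eq:key}. It prevents an orbit from arriving at the origin after the first step. In the plane it also forces the orbit to turn in one direction, and a nonzero fixed point limits this to half a turn.

The proof of part~\ref{main:ii} works in every dimension. Part~\ref{main:i} fails already for two planes in $\R^3$ that meet at an angle $\theta\in(0,\pi/2)$. Their common line is fixed, while on its orthogonal complement $T$ is a rotation scaled by $\cos\theta$. Lemma~\ref{lem:steps} remains available in that setting, and it would be interesting to know whether it leads to useful criteria for finite convergence for polyhedral cones in higher dimensions.

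\begin{thebibliography}{10}

\bibitem{BBNPW14}
H.~H. Bauschke, J.~Y. Bello Cruz, T.~T.~A. Nghia, H.~M. Phan, and X.~Wang.
The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle.
\emph{J. Approx. Theory}, 185:63--79, 2014.

\bibitem{BC17}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, Cham, second edition, 2017.

\bibitem{BD17}
H.~H. Bauschke and M.~N. Dao.
On the finite convergence of the Douglas--Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces.
\emph{SIAM J. Optim.}, 27(1):507--537, 2017.

\bibitem{BDNP16}
H.~H. Bauschke, M.~N. Dao, D.~Noll, and H.~M. Phan.
On Slater's condition and finite convergence of the Douglas--Rachford algorithm for solving convex feasibility problems in Euclidean spaces.
\emph{J. Global Optim.}, 65:329--349, 2016.

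\bibitem{DDLR23}
M.~N. Dao, M.~Dressler, H.~Liao, and V.~Roshchina.
Douglas--Rachford is the best projection method.
arXiv:2310.17077, 2023.

\bibitem{DP18}
M.~N. Dao and H.~M. Phan.
Linear convergence of the generalized Douglas--Rachford algorithm for feasibility problems.
\emph{J. Global Optim.}, 72:443--474, 2018.

\bibitem{DR56}
J.~Douglas and H.~H. Rachford.
On the numerical solution of heat conduction problems in two and three space variables.
\emph{Trans. Amer. Math. Soc.}, 82:421--439, 1956.

\bibitem{LS87}
J.~Lawrence and J.~E. Spingarn.
On fixed points of non-expansive piecewise isometric mappings.
\emph{Proc. London Math. Soc. (3)}, 55:605--624, 1987.

\bibitem{Liao24}
H.~Liao.
Finite convergence of circumcentered-reflection method on closed polyhedral cones in Euclidean spaces.
arXiv:2412.00512, 2024.

\bibitem{LM79}
P.-L. Lions and B.~Mercier.
Splitting algorithms for the sum of two nonlinear operators.
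\emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.

\end{thebibliography}

\end{document}
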